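# Worst-Case Client Drift under Class Imbalance without the Exact Classifier Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance in federated learning can be corrected by shifting each client's logits during local training. This paper studies how much is lost when the shift is omitted or inexact, even if the server readjusts the bias afterwards. We consider realizable softmax models that are linear in their parameters, clients that differ only in their (positive) class frequencies, and exact gradients with a stable step size. For any number of local steps, the long-run excess cross-entropy is at most $\rho\kappa$. Here $\rho$ is the imbalance ratio, and $\kappa$ is the mean KL divergence between the true class frequencies and those assumed by the shift. For two clients, this is tight within a factor $e$ for all frequencies and all shifts. For FedAvg with any number of equally imbalanced clients, it is tight within a factor 8. With more than two classes, these lower bounds use class-dependent features. We also construct binary logistic regression problems with severe imbalance on which the Bayes accuracy tends to 1 and the accuracy of FedAvg tends to 0, although FedAvg is exact with one local step and in the limit of infinitely many.

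## 1 Introduction

Clients in federated learning often see the same classes in different proportions, and their local updates then drift apart. Shen, Wang and Lv (2023) propose FedShift, which adds the log-ratio of local to global class frequencies to the logits during local training. Their Theorem 1 shows that the local optima then agree with the global optimum. Their Theorem 3 bounds the squared parameter error of FedAvg with many local steps below by $\delta^2/2$, where $\delta$ is the distance from the average of the local optima to the global optimum.

These results do not show that the shift has to be applied during training. In a realizable model with a bias term, the local optima of FedAvg differ from the global optimum only in the bias. The server can therefore remove the gap $\delta$ after training, and symmetric imbalance gives $\delta=0$. Nor do the results cover an inexact shift.

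In this work, we bound the drift that survives every correction of the bias. We work throughout with realizable linear models, positive class frequencies and exact gradients.

- The surviving drift is at most $\rho\kappa$, regardless of the dimension, the conditioning and the number of local steps (Theorem 1).
- Allowing class-dependent features, this bound is tight up to a factor $e$ for any two clients with any shifts (Theorem 2). It is tight up to a factor 8 for FedAvg with equally imbalanced clients (Theorem 3).
- For two classes and two mirror-image clients, the long-run error rate of FedAvg is at most $H(Y\mid X)/H(Y\mid\text{client})$ (Theorem 4). Under severe imbalance, it can approach 100% while this ratio is at most 43 and $\delta=0$ (Theorem 5).

## 2 Related Works

A change of class prior changes only the intercept of a correctly specified logistic model (Prentice and Pyke, 1979). Menon et al. (2021) use this fact to adjust logits either during or after centralized training. FedLC (Zhang et al., 2022) and FedShift bring adjusted losses to the local phase of FedAvg (McMahan et al., 2017). Our results show that adjustment during training and adjustment after training can be very different once models are averaged.

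As for client drift, Zhao et al. (2018) bound it by a distance between label distributions, with a factor that grows with the number of local steps. Pathak and Wainwright (2020) and Charles and Konečný (2021) show that the fixed points of local methods need not be optimal. Sharp convergence lower bounds are due to Glasgow et al. (2022) and Patel et al. (2024, 2026), whose constructions choose the client objectives freely. In our setting, all clients share their class-conditional distributions and the model is correct. For separable logistic regression, Crawshaw et al. (2025) prove that local steps can help, whereas our examples contain label noise. We know of no earlier matching bounds on the drift caused by class imbalance alone.

Our proofs use the standard descent inequality (Beck and Teboulle, 2009), separation of time scales (Borkar, 1997) and epi-convergence (Rockafellar and Wets, 1998). Problem (4) below is the objective of partial personalization (Pillutla et al., 2022).

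Section 3 formulates the problem and proves the cross-entropy bounds. Section 4 studies accuracy for two mirror-image clients, and Section 5 concludes.

## 3 Federated Learning with an Inexact Classifier Shift

### 3.1 Problem Formulation

There are $K\ge2$ classes and $N$ clients, with weights $\alpha_i>0$ summing to 1. Client $i$ has label distribution $P_i\in\mathbb R^K$, and $P=\sum_i\alpha_iP_i$. Logarithms, products and ratios of vectors are entrywise. We write $\mathbf e_k$ for the $k$-th basis vector and $\ell$ for the softmax cross-entropy.

**Assumption 1 (class imbalance).** *All clients share the conditional distributions $P(x\mid y)$, and every $P_i(k)$ is positive.*

The imbalance is measured by
$$r_i=P_i/P,\qquad \rho_i=\max_k\frac1{r_{ik}},\qquad \rho=\max_i\rho_i .$$

**Assumption 2 (realizable linear model).** *The logits are $f(w;x)=b+\Phi(x)\theta$, where $w=(b,\theta)$ and $\Phi(x)\in\mathbb R^{K\times d}$ is bounded. For some $w^*$, $\operatorname{softmax}f(w^*;x)$ is the global posterior.*

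This covers linear heads on fixed features and linearized networks. For $K=2$, it is ordinary logistic regression. We identify biases that differ by a constant vector, representing them by their zero-sum version. The notation $w+a$ means that $a\in\mathbb R^K$ is added to the bias. An *instance* is a choice of $P(x\mid y)$ and $\Phi$ satisfying both assumptions.

**Client drift.** Let $L(w)=\mathbb E_P\,\ell(f(w;x),y)$, and define
$$\mathcal E(w)=L(w)-L(w^*),\qquad \mathcal E^*(w)=\inf_a\mathcal E(w+a).$$
Thus $\mathcal E^*$ is the excess loss that remains after the best correction of the bias. It is finite and convex, hence continuous.

### 3.2 Method

Client $i$ computes its shift from a positive distribution $Q_i$, which need not equal $P_i$. Its loss is
$$L_i(w)=\mathbb E_{P_i}\,\ell\big(f(w;x)+\ln(Q_i/P),\,y\big).$$
Every finite shift has this form, up to a constant. FedAvg is the case $Q_i=P$, and FedShift is the case $Q_i=P_i$. The error of the shift is
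$$\kappa=\sum_i\alpha_i\,\mathrm{KL}(P_i\|Q_i).$$

Adding a common vector to all shifts only translates the bias. We choose the vector that minimizes $\kappa$. By the first-order condition, we may thus assume
$$\sum_i\alpha_iQ_i=P. \tag{1}$$
FedAvg and FedShift already satisfy (1). For FedAvg, $\kappa$ is the mutual information between label and client.

In round $t$, every client starts from $\bar w^{t-1}$ and takes $I$ exact gradient steps on $L_i$, reaching $w_i^t$. The server sets $\bar w^t=\sum_i\alpha_iw_i^t$. The step size satisfies $0<\eta\le1/\beta$, where $\beta=\sup_x\|\partial f/\partial w\|_{\rm op}^2$ is a smoothness constant for every shift.

Let $\hat w^T=\frac1T\sum_{t=1}^T\bar w^t$. For given $(\alpha_i,P_i,Q_i)_i$, the worst-case drift is
$$\Delta=\sup\ \limsup_{T\to\infty}\ \mathcal E^*(\hat w^T),$$
where the supremum is over instances, $\eta$, $I$ and $\bar w^0$.

**Lemma 1.** *Let $u_i=\ln(Q_i/P_i)$. Then $w_i^*=w^*-u_i$ minimizes $L_i$, and $F_i=L_i-L_i(w_i^*)$ satisfies*
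$$\mathcal E(w+u_i)\le\rho_iF_i(w),\qquad F_i(w^*)\le \mathrm{KL}(P_i\|Q_i).$$

**Proof:** Let $p$ be the global posterior at $x$, and let $q=\operatorname{softmax}(f(w;x)+u_i)$. On client $i$, the point $x$ has density $\langle r_i,p\rangle$ relative to its global law. The local posterior is $p_i=r_ip/\langle r_i,p\rangle$, and the shifted prediction is $r_iq/\langle r_i,q\rangle$. These agree at $w_i^*$, which is therefore a minimizer. Their weighted KL divergence gives
$$F_i(w)=\mathbb E_{x\sim P}\ \min_{c>0}\sum_kr_{ik}\Big[p_k\ln\frac{p_k}{cq_k}-p_k+cq_k\Big],$$
where the minimum is attained at $c=\langle r_i,p\rangle/\langle r_i,q\rangle$. Each bracket is nonnegative and $r_{ik}\ge1/\rho_i$. With all weights equal to 1, the minimum is $\mathrm{KL}(p\|q)$. This proves the first inequality.

By Jensen's inequality,
$$F_i(w^*)=\mathbb E_{x\sim P_i}\big[\ln\langle p_i,e^{u_i}\rangle-\langle p_i,u_i\rangle\big]\le\ln\langle P_i,e^{u_i}\rangle-\langle P_i,u_i\rangle=\mathrm{KL}(P_i\|Q_i).\qquad\square$$

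### 3.3 Convergence Analysis

**Lemma 2.** *Let $w_0,w_1,\dots$ be gradient steps on $L_i$. Then $L_i(w_\tau)$ is nonincreasing, and for every $U$,*
$$\|w_\tau-U\|^2+2\eta\tau\big(L_i(w_\tau)-L_i(U)\big)\le\|w_0-U\|^2 .$$

**Proof:** For a step $w^+=w-\eta g$ with $g=\nabla L_i(w)$, smoothness and convexity give
$$L_i(w^+)\le L_i(w)-\tfrac\eta2\|g\|^2\le L_i(U)+\frac{\|w-U\|^2-\|w^+-U\|^2}{2\eta}.$$
Sum over the steps and use monotonicity. $\square$

Averaging over the clients with $U=w^*$ yields
$$\|\bar w^t-w^*\|^2+2\eta I\sum_i\alpha_i\big(L_i(w_i^t)-L_i(w^*)\big)\le\|\bar w^{t-1}-w^*\|^2. \tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, with $\bar u=\sum_i\alpha_iu_i$,*
$$\mathcal E(\hat w^T+\bar u)\le\rho\Big(\kappa+\frac{\|\bar w^0-w^*\|^2}{2\eta IT}\Big).$$
*In particular, $\Delta\le\rho\kappa$.*

**Proof:** Let $\hat w_i=\frac1T\sum_{t=1}^Tw_i^t$. Summing (2) and using convexity, we obtain
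$$\sum_i\alpha_iL_i(\hat w_i)\le\sum_i\alpha_iL_i(w^*)+\frac{\|\bar w^0-w^*\|^2}{2\eta IT}. \tag{3}$$
By convexity and Lemma 1,
$$\mathcal E(\hat w^T+\bar u)\le\sum_i\alpha_i\mathcal E(\hat w_i+u_i)\le\rho\sum_i\alpha_iF_i(\hat w_i).$$
Now apply (3) and the second inequality of Lemma 1. $\square$

The lower bounds rest on the following mechanism. A client with the wrong shift would like to change its bias. If the bias moves slowly, the client changes its feature weights instead. This can damage a class that is locally rare, and such damage costs the global model up to $\rho$ times what it costs the client. The next two lemmas make this precise.

Call an instance *regular* if it has finite support and the logits on the support, modulo constants, determine $w$. Each $L_i$ is then coercive and has a positive definite Hessian. For a subspace $V\subseteq\mathbb R^d$, consider
$$\min_{b,\theta_1,\dots,\theta_N}\ \sum_i\alpha_iL_i(b,\theta_i)\quad\text{subject to }\theta_i-\theta_j\in V\text{ for all }i,j. \tag{4}$$
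On a regular instance, (4) has a unique solution. We call $(b,\sum_i\alpha_i\theta_i)$ its *averaged solution*.

**Lemma 3.** *On a regular instance, the following hold.*

*(a) The iterates $\bar w^t$ converge from every starting point to a unique fixed point $w^\infty$.*

*(b) For fixed $\eta$, $w^\infty\to\sum_i\alpha_iw_i^*$ as $I\to\infty$.*

*(c) Multiply the features along $V$ by $\Lambda\ge1$, and take $\eta=1/(\beta\Lambda^2)$, where $\beta$ belongs to the unscaled instance. As $\Lambda\to\infty$, the fixed point, written in unscaled coordinates, tends to the averaged solution of (4). The convergence is uniform over $\Lambda\le I\le\Lambda^{3/2}$.*

**Proof:** (a) The Jacobian of a gradient step is symmetric with eigenvalues in $[0,1)$. Hence a round strictly decreases the distance between any two distinct points.

By (2), a round can increase the distance to $w^*$ only if
$$\sum_i\alpha_iL_i(w_i^t)\le\sum_i\alpha_iL_i(w^*). \tag{5}$$
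In that case, coercivity places all $w_i^t$ in a fixed compact set. Every sufficiently large closed ball around $w^*$ is therefore invariant. A map of a compact metric space into itself that strictly decreases distances has a unique fixed point, which attracts every orbit (Edelstein, 1962). This proves (a).

At the fixed point, (2) implies (5). So the local endpoints and their average $w^\infty$ are bounded, and by monotonicity of $L_i$ so are all local iterates. In unscaled coordinates, these bounds do not depend on $I$ or $\Lambda$.

(b) Lemma 2 with $U=w_i^*$ shows that $F_i=O(1/I)$ at the local endpoint. That endpoint therefore tends to $w_i^*$.

(c) The step size is admissible, since scaling multiplies $\beta$ by at most $\Lambda^2$. Write $w=(\omega,v)$ in unscaled coordinates, where $v\in V$ and $\omega$ consists of the bias and the component in $V^\perp$. A local step has size $1/\beta$ in $v$ and size $1/(\beta\Lambda^2)$ in $\omega$.

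Take any sequence with $\Lambda\to\infty$ and $I$ in the stated range along which $w^\infty=(\omega^\infty,v^\infty)$ converges, say to $(\omega,\bar v)$. Let $v_i$ minimize $L_i(\omega,\cdot)$, and let $w_{i,\tau}$ be the local iterates started at $w^\infty$. Their first component moves by $O(I/\Lambda^2)=o(1)$. Lemma 2, applied in scaled coordinates with $U=(\omega^\infty,v_i)$, gives
$$L_i(w_{i,\tau})\le L_i(\omega^\infty,v_i)+\frac{\beta\|v^\infty-v_i\|^2}{2\tau}.$$
Since $v_i$ is the unique minimizer, $w_{i,\tau}\to(\omega,v_i)$ uniformly over $\sqrt I\le\tau\le I$.

The fixed-point equation for $v$ now gives $\bar v=\sum_i\alpha_iv_i$. The equation for $\omega$ is
$$\sum_i\alpha_i\,\frac1I\sum_{\tau<I}\nabla_\omega L_i(w_{i,\tau})=0,$$
whose limit is $\sum_i\alpha_i\nabla_\omega L_i(\omega,v_i)=0$. So $(\omega,v_1,\dots,v_N)$ solves (4). Every limit point is therefore the averaged solution. $\square$

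We next show that points of vanishing mass can force a coordinate to be nonnegative and charge a price for it to chosen classes.

Start from a finitely supported *base instance* with true parameter $w^\circ=(b^\circ,\theta^\circ)$ and losses $L^\circ,L_i^\circ$. Let $M$ be a set of coordinates with $\theta^\circ_m=0$ for $m\in M$. Assume that the base logits, modulo constants, determine $w$ when these coordinates are zero. Given price vectors $c_m\in\mathbb R^K_{\ge0}$, consider
$$\min\ \sum_i\alpha_i\Big[L_i^\circ(b,\theta_i)+\sum_{m\in M}\langle r_i,c_m\rangle\,\theta_{i,m}\Big]\quad\text{subject to }\theta_i-\theta_j\in V,\ \ \theta_{i,m}\ge0\ (m\in M). \tag{6}$$

**Lemma 4.** *Suppose that the solution set of (6) is nonempty and bounded, and let $Z$ be the set of its averaged solutions. There are regular instances, indexed by $n$, that keep the base points and their features and add points of total mass $o(1)$. Their joint laws on the base points tend to the base law. The averaged solutions $w_n$ of (4) on these instances satisfy*
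$$\operatorname{dist}(w_n,Z)\to0,\qquad \liminf_n\mathcal E^*(w_n)\ge\min_{(b,\theta)\in Z}\sum_{m\in M}\langle\mathbf 1,c_m\rangle\,\theta_m .$$

**Proof:** *Construction.* Write the base law as $\mu(x)\exp f_l(w^\circ;x)$, where $l$ is the label. For each $m\in M$ and each class $k$, add a point $x_{mk}$ with
$$f(w;x_{mk})=b-n^3\theta_m\mathbf e_k,\qquad \mu(x_{mk})=(c_{mk}+n^{-1/2})\,e^{-b_k^\circ}\,n^{-2}.$$
Let $\theta^*$ equal $n^{-3}\ln n$ on $M$ and $\theta^\circ$ elsewhere. Define $P(x,l)=\mu(x)\exp f_l((b^*,\theta^*);x)$, choosing $b_l^*$ so that class $l$ has mass $P(l)$.

This instance is realizable, and $b^*\to b^\circ$. It is regular, because the logits at $x_{m1}$ and $x_{m2}$ determine $\theta_m$. Its added masses satisfy
$$P(x_{mk},k)=(c_{mk}+o(1))\,n^{-3},\qquad \Omega(n^{-5/2})\le P(x_{mk},l)\le O(n^{-2})\quad(l\ne k).$$

*Limits of the losses.* Let $b$ be bounded. At $x_{mk}$, label $k$ has loss $(n^3\theta_m)_++O(1)$, and every other label has loss $(-n^3\theta_m)_++O(1)$. Let $G_n$ be the objective of (4). Let $G$ be the objective of (6), set to $+\infty$ when a sign constraint fails. The mass estimates give:

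1. $\liminf G_n(z_n)\ge G(z)$ whenever $z_n\to z$.
2. $G_n(z)\to G(z)$ for every feasible $z$.

*Limits of the solutions.* Let $S$ be the compact solution set of (6), and fix $z^*\in S$. Suppose that the minimizers $z_n$ of $G_n$ stay at distance at least $\zeta>0$ from $S$ along a subsequence. Choose $z_n'$ on the segment $[z^*,z_n]$ at distance exactly $\zeta$ from $S$. By convexity and property 2, $G_n(z_n')\le G_n(z^*)\to\min G$. By property 1, a limit point of $z_n'$ lies in $S$, a contradiction. Hence $\operatorname{dist}(w_n,Z)\to0$.

*The global loss.* Pass to a subsequence on which $\mathcal E^*(w_n)$ tends to its lower limit, which we may assume finite. Choose zero-sum corrections $a_n$ that are optimal up to $o(1)$. They are bounded, because every label has probability bounded away from zero at each base point. So we may assume $a_n\to a$ and $w_n\to w=(b,\theta)\in Z$. The estimate behind property 1, with class weights $\mathbf 1$ and no shift, gives
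$$\liminf L(w_n+a_n)\ge L^\circ(w+a)+\sum_m\langle\mathbf 1,c_m\rangle\theta_m .$$
Finally, $L^\circ(w+a)\ge L^\circ(w^\circ)$, and the Bayes losses of the instances tend to $L^\circ(w^\circ)$. $\square$

By Lemma 3(a) and (c), the minimum in Lemma 4 is a lower bound on $\Delta$. The bound also applies to the last iterate, from every initialization.

**Theorem 2.** *Under Assumptions 1 and 2, for two clients and every choice of $K$, $\alpha_i$, $P_i$ and $Q_i$,*
$$\frac{\rho\kappa}{e}\le\Delta\le\rho\kappa .$$
*The lower bound holds already with $d=1$.*

**Proof:** We may assume that $\kappa>0$ and that $r_{1k}=1/\rho$ for some class $k$. Put $\lambda=1-1/e$ and
$$R_i=Q_i+\lambda(P_i-Q_i),\quad z_i=\ln(R_i/Q_i),\quad g_i=P_i-R_i,\quad \Psi=\sum_i\alpha_i\langle g_i,z_i\rangle .$$

We first show that $\Psi\ge\kappa/e$. The identric mean
$$J(x)=\exp\int_0^1\ln(1+t(x-1))\,dt$$
is concave, being a geometric mean of affine functions. It meets the line $1+\lambda(x-1)$ at $x=0$ and $x=1$. Hence it lies above this line on $[0,1]$ and below it on $[1,\infty)$. In both cases,
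$$x\ln x-x+1=(x-1)\ln J(x)\le(x-1)\ln(1+\lambda(x-1)).$$
Set $x=P_i(l)/Q_i(l)$ and sum with weights $Q_i(l)$. This gives $\mathrm{KL}(P_i\|Q_i)\le e\langle g_i,z_i\rangle$, as required.

By (1), $\alpha_1g_1+\alpha_2g_2=0$. With $z=z_1-z_2$, it follows that
$$\langle g_1,z\rangle=\Psi/\alpha_1,\qquad\langle g_2,z\rangle=-\Psi/\alpha_2 .$$

Take a base instance with a single point, logits $b+\theta z$, and $w^\circ=(\ln P,0)$. Let $V=\mathbb R$, and give the scalar $\theta$ the price vector $c=(\rho\Psi/\alpha_1)\mathbf e_k$. In (6), consider
$$b=\ln P+z_2,\qquad\theta_1=1,\qquad\theta_2=0 .$$
Client $i$ then predicts $R_i$, so its gradient in the logits is $-g_i$. We check the optimality conditions.

- The gradient in $b$ is $-\sum_i\alpha_ig_i=0$.
- The derivative of client 1 in $\theta_1$ is $-\Psi/\alpha_1+\langle r_1,c\rangle=0$.
- The derivative of client 2 in $\theta_2$ is $\Psi/\alpha_2+\langle r_2,c\rangle>0$.

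So this point solves (6), and every solution has $\theta_2=0$. By strict convexity of the cross-entropy modulo constants, all solutions give the same predictions. These determine $b$, and then $\theta_1$, since $z$ is not constant.

The averaged solution thus has $\theta=\alpha_1$. Lemmas 3 and 4 give $\Delta\ge\alpha_1\langle\mathbf 1,c\rangle=\rho\Psi\ge\rho\kappa/e$. $\square$

For more clients, define
$$\rho_*=\sup_{B>0}\ B\sum_{i:\,\rho_i>B}\alpha_i .$$
Then $\rho_*\ge\max_i\alpha_i\rho_i$, and $\rho_*=\rho$ when all $\rho_i$ are equal.

**Theorem 3.** *Under Assumptions 1 and 2, for FedAvg and every choice of $N$, $K$, $\alpha_i$ and $P_i$,*
$$\frac{\rho_*\kappa}{8}\le\Delta\le\rho\kappa .$$

**Proof:** Assume $\kappa>0$ and fix $B>0$. Put
$$R_i=\tfrac12(P+P_i),\quad z_i=\ln(R_i/P),\quad \pi_i=\mathrm{KL}(R_i\|P),\quad\Pi=\sum_i\alpha_i\pi_i .$$

We first show that $\Pi\ge\kappa/8$. Let
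$$\varphi(x)=x\ln x-x+1=(x-1)^2\int_0^1\frac{1-t}{1+t(x-1)}\,dt .$$
For $x\ge1$, the integral gives $\varphi(\frac{1+x}2)\ge\varphi(x)/4$. For $x\le1$, it gives $\varphi(\frac{1+x}2)\ge(x-1)^2/8\ge\varphi(x)/8$. Setting $x=r_{il}$ and summing with weights $\alpha_iP(l)$ proves the claim.

Let $o_0=P$, and let $o_k=B\mathbf e_k$ for $1\le k\le K$. Define
$$m_i=\min_{0\le k\le K}\langle r_i,o_k\rangle=\min(1,B/\rho_i),\qquad A=\frac{\Pi}{\sum_i\alpha_im_i}\ge\Pi .$$

The base instance has a single point and coordinates $\theta_{jk}$ for $1\le j\le N$ and $0\le k\le K$, all in $M$. Its logits are $b+\sum_{j,k}\theta_{jk}z_j$, and $w^\circ=(\ln P,0)$. The prices are
$$c_{jk}=\mathrm{KL}(P\|R_j)\,P+A\,o_k .$$
Let $V=\{\theta:\sum_{j,k}\theta_{jk}=0\}$. In (6), all clients must therefore use the same coordinate sum, which we call $s$.

Consider $b=\ln P$, and let client $i$ put unit weight on one coordinate $(i,k)$ with $\langle r_i,o_k\rangle=m_i$. It predicts $R_i$, so its gradient in the logits is $R_i-P_i=P-R_i$. These gradients average to zero, so the gradient in $b$ vanishes. Since $\langle r_i,P\rangle=1$, the derivative of client $i$ in coordinate $(j,k)$ is
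$$\langle P-R_i,z_j\rangle+\langle r_i,c_{jk}\rangle=\underbrace{\mathrm{KL}(R_i\|R_j)+A\big(\langle r_i,o_k\rangle-m_i\big)}_{D_{ijk}\ \ge\ 0}+(Am_i-\pi_i).$$
The last term does not depend on $(j,k)$, and its $\alpha$-average is zero. Because $s$ is common to all clients, this term contributes nothing in a feasible direction. Also, $D_{ijk}=0$ on the chosen coordinates. The directional derivative toward any feasible point is therefore
$$\sum_{i,j,k}\alpha_i\,\theta_{i,jk}\,D_{ijk}\ge0 .$$
So our point solves (6), and every solution is supported on coordinates with $D_{ijk}=0$.

In any solution, client $i$ thus has logits $b+sz_i$. By strict convexity, these equal $\ln P+z_i$ modulo constants. Since $\kappa>0$, two of the $R_i$ differ, which forces $s=1$ and $b=\ln P$. In particular, the solution set is bounded.

A client with $\rho_i>B$ has $D_{ij0}>0$ for all $j$. It therefore puts its whole unit weight on coordinates with $k\ge1$, each of which has $\langle\mathbf 1,c_{jk}\rangle\ge AB$. Lemmas 3 and 4 give
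$$\Delta\ge AB\sum_{i:\,\rho_i>B}\alpha_i .$$
Use $A\ge\kappa/8$ and take the supremum over $B$. $\square$

## 4 Two Mirror-Image Clients

### 4.1 Setup

The excess loss in Theorems 2 and 3 is carried by rare points with large logits. We now show that the same mechanism can reverse the prediction on almost all of the data.

There are two classes $\pm$ and two equally weighted clients $\pm$. Each client sees the class of its own sign with frequency $1-\varepsilon$, where $\varepsilon<1/2$. Thus $P$ is uniform and $\rho=1/(2\varepsilon)$. The *score* is $g=f_+-f_-$, and $\sigma$ is the logistic function.

The exact shift of the score is $\pm s$, where $s=\ln\frac{1-\varepsilon}{\varepsilon}$. We let the clients use $\pm(s-u)$ with a shortfall $u\in[0,s]$. FedShift has $u=0$, and FedAvg has $u=s$.

Let $H=L(w^*)=H(Y\mid X)$. With $h$ denoting the binary entropy in nats, we have $H(Y\mid\text{client})=h(\varepsilon)$.

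### 4.2 Accuracy Comparison

**Theorem 4.** *For FedAvg on any instance with these two clients, the error rate satisfies $\limsup_T\operatorname{err}(\hat w^T)\le H/h(\varepsilon)$.*

**Proof:** For a sample $(x,y)$, let $m$ be the margin $yg(x)$ under $\hat w_y$, and let $m'$ be the margin under $\hat w_{-y}$. Inequality (3) reads
$$\mathbb E_P\big[(1-\varepsilon)\ln(1+e^{-m})+\varepsilon\ln(1+e^{-m'})\big]\le H+O(1/T).$$
If $\hat w^T$ errs on the sample, then $m+m'\le0$. The bracket is then at least
$$(1-\varepsilon)\ln(1+e^{-m})+\varepsilon\ln(1+e^{m})\ge h(\varepsilon).$$
Markov's inequality completes the proof. $\square$

**Theorem 5.** *Let $7\le u\le s$ and $\xi=61ue^{-u}$. For every sufficiently large $\Lambda$, there are a regular logistic regression instance with four features and a step size $\eta\le1/\beta$ with the following properties. The Bayes error is at most $\xi$. For every $I\in[\Lambda,\Lambda^{3/2}]$ and every initialization:*

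1. *the iterates converge to a model with error at least $1-\xi$;*
2. *after any nondecreasing transformation of that model's score, the error is still at least $(1-\xi)/2$.*

*For FedAvg, the instance has $H\le43\,h(\varepsilon)$.*

**Proof:** Let $\gamma=20ue^{-u}$, so that $3\gamma<1$. Write $b$ for the bias of the score and $(v_1,v_2,z_1,z_2)$ for $\theta$. The base instance has true parameters $b=0$, $v_1=v_2=-u$ and $z_1=z_2=0$, and the following points.

| Point | Mass | Score | True score |
|---|---|---|---|
| $x_-$ | $(1-3\gamma)/2$ | $b+v_1$ | $-u$ |
| $x_1$ | $\gamma$ | $b+v_1/(4u)-z_1$ | $-1/4$ |
| $x_+$ | $(1-3\gamma)/2$ | $b-v_2$ | $u$ |
| $x_2$ | $\gamma$ | $b-v_2/(4u)+z_2$ | $1/4$ |
| $x_0$ | $\gamma$ | $b$ | $0$ |

Take $V=\mathbb R^4$, and constrain $z_1,z_2\ge0$ with zero prices. The objective of (6) is coercive and strictly convex. It is invariant under simultaneously swapping the clients, swapping the indices 1 and 2, and negating $b$. Its unique solution therefore has $b=0$. Each client's problem then splits into two blocks, and by symmetry we need only solve for $(v_1,z_1)$.

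At a point with mass $\mu$ and true score $g^*$, the loss of client $+$ has derivative
$$2\mu\big[\varepsilon\,\sigma(-g^*)\,\sigma(g+s-u)-(1-\varepsilon)\,\sigma(g^*)\,\sigma(-g-s+u)\big] \tag{7}$$
in the score $g$. This vanishes at $g=g^*+u$. Likewise, the best score for client $-$ is $g^*-u$.

Client $-$ attains its best scores at both $x_-$ and $x_1$ by taking $v_1=-2u$ and $z_1=u-\frac14$.

For client $+$, the best feasible $z_1$ is 0 whenever $v_1/(4u)\le u-\frac14$. This includes a neighborhood of $v_1=4u$, where we evaluate the derivative in $v_1$. By (7), the point $x_-$ contributes at most $\varepsilon$. For $x_1$, we use
$$\sigma(-1-s+u)\ge\sigma(-1)e^{u-s},\qquad(1-\varepsilon)e^{-s}=\varepsilon,\qquad\sigma(-\tfrac14)\,\sigma(-1)>0.117 .$$
Its contribution is at most
$$\frac{2\gamma}{4u}\,\varepsilon\,(1-0.117e^u)=10\varepsilon\,(e^{-u}-0.117)<-\varepsilon .$$
The total derivative is negative. The objective remains convex after minimizing over $z_1$, so client $+$ takes $v_1>4u$.

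The averaged solution therefore has $v_1>u$, and by symmetry $v_2>u$. Its score is above $u$ at $x_-$ and below $-u$ at $x_+$. Its error is at least
$$(1-3\gamma)\,\sigma(u)\ge1-60ue^{-u}-e^{-u}>1-\xi .$$
A nondecreasing transformation of the score leaves the wrong prediction at one of $x_-$ and $x_+$, so at least half of this lower bound remains.

The Bayes error is at most $e^{-u}+3\gamma/2<\xi$. If $u=s$, then $H\le h(\varepsilon)+3\gamma\ln2<43\,h(\varepsilon)$.

The bounds involving $\xi$ and 43 are strict, and the two scores are bounded away from zero. They therefore persist on the instance of Lemma 4 for a large fixed $n$. Lemma 3(a) and (c) complete the proof. $\square$

As $\varepsilon\to0$, Theorems 4 and 5 locate the failure of FedAvg up to a constant factor. Its error vanishes when $H=o(h(\varepsilon))$, and it can tend to 1 when $H\le43\,h(\varepsilon)$.

### 4.3 Impact of Local Steps

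Fix the FedAvg instance of Theorem 5 and its step size. The limit depends on the number of local steps as follows.

| Method | Local steps | Limit |
|---|---|---|
| FedAvg | $I=1$ | $w^*$ |
| FedAvg | $\Lambda\le I\le\Lambda^{3/2}$ | error at least $1-\xi$ |
| FedAvg | $I\to\infty$ | tends to $w^*$ |
| FedShift | any $I$ | $w^*$ |

In the first and last rows, $w^*$ is a fixed point, so Lemma 3(a) applies. The third row follows from Lemma 3(b), since the two local optima average to $w^*$. In particular, the gap $\delta$ of Shen et al. is zero on this instance. The distance between averaged local optima and the global optimum therefore does not control the drift at intermediate $I$.

### 4.4 Impact of Data Heterogeneity

For these two clients, Theorem 2 determines $\Delta$ within a factor $e$ as
$$\rho\kappa=\frac{\ln(1-\varepsilon+\varepsilon e^u)-\varepsilon u}{2\varepsilon}.$$
As $\varepsilon\to0$, FedAvg has $\Delta=\Theta(\rho)$. A fixed shortfall $u$ gives $\rho\kappa\to(e^u-1-u)/2$, so an additive error in the shift causes bounded drift however severe the imbalance is.

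In contrast, multiplying the exact shift by a fixed $\nu\in[0,1)$ gives $\Delta=\Theta(\rho^{1-\nu})$. By Theorem 5, the accuracy under any such tempered shift can also tend to 0.

## 5 Conclusion

For realizable linear models under pure class imbalance, the drift that no correction of the bias can remove is at most the imbalance ratio times the KL error of the shift. This is tight within a factor $e$ for two clients, and within a factor 8 for FedAvg with equally imbalanced clients. Omitting the shift can reverse almost every prediction even when the local optima average to the global optimum.

The hard instances are ill-conditioned, and we have not made their number of local steps explicit. For $K>2$, they use class-dependent features. Matching bounds for shared-feature multiclass heads, and for many clients with unequal imbalance, remain open.
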